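\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}_{t-1}}
\newcommand{\cZ}{\mathcal{Z}_{t-1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_n}
\newcommand{\tod}{\overset{D}{\rightarrow}}
\def\refhg{\par\noindent\hangindent=20pt\hangafter=1}

\begin{document}

\title{Four stages, one expansion: a short proof of the everywhere asymptotics of random multiplication auto-regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auto-regressions with integer-valued random coefficients (RMINAR models) can be stationary without having a finite mean. Aknouche, Gouveia and Scotto (2023) introduced these models, together with a four-stage weighted least squares estimator that is consistent and asymptotically normal whatever the size of the coefficients. This paper gives a shorter, self-contained proof of that theorem. After a rescaling, the identity $1/a-1/b=(b-a)/(ab)$ shows that, along almost every path, a regression step passes on only a vanishing fraction of the error it receives from earlier steps. The four consistency statements and the four limit laws are all read off from the resulting expansion. The $\mathbb{N}_0$-valued and $\mathbb{Z}$-valued models are treated together, and only the ergodic theorem and the martingale central limit theorem are imported.
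\end{abstract}

\noindent\textbf{Keywords.} random coefficient auto-regression, RMINAR, estimated weights, WLS estimators

\section{Introduction}

Least squares estimation of auto-regressions with a random conditional variance has developed along three lines. The first uses no weights. For random coefficient auto-regressions (RCAR), Nicholls and Quinn (1982) regress the observations on their lags, and then the squared residuals on the squared lags. The estimators are explicit, but their limit theory calls for high moments of the observed process.

The second line removes such moment conditions by weighting each observation with a fixed function of its past. For ARCH models, Horv\'ath and Liese (2004) divide by one plus the sum of the squared lags, which makes the regressors bounded.

The third line gains efficiency by estimating the weights. See Schick (1996) and Aknouche (2015) for RCAR models, Bose and Mukherjee (2003) and Fryzlewicz \textit{et al.} (2008) for ARCH models, and Aknouche and Francq (2023) for general observation-driven models. The weights now depend on the whole sample, so the weighted errors are no longer martingale differences. The main task of a proof is to show that this does no harm.

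Aknouche, Gouveia and Scotto (2023), hereafter AGS, combine the last two lines for an RCAR model with integer-valued inputs, called RMINAR. They show that it has a stationary and ergodic solution as soon as each coefficient can vanish (their Theorem 1). Their main result (Theorem 4) is that a four-stage weighted least squares estimator (4SWLSE) is then strongly consistent and asymptotically normal, even if the process has an infinite mean. Its proof rests on five lemmas. Three of these contain eight remainder estimates, some almost sure and some in probability, which are handled by Taylor expansions at intermediate points. The eight assertions of the theorem are then deduced one at a time.\footnote{Numbering and comparisons refer to the arXiv version of December 2023. A later revision, MPRA Paper 127776, was not available for comparison.}

This paper replaces all of these remainder estimates by one lemma on weighted averages, whose proof is the formula for the difference of two reciprocals. The lemma bounds a remainder \emph{relative to the error in the weights}, and it does so almost surely. The same bound therefore serves for consistency and for the $\sqrt n$ scale, and for every stage. The proof also checks that the limit matrices are invertible, a fact that AGS use without verification.

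Several ingredients are borrowed. The rescaling is that of Horv\'ath and Liese (2004). Expansions of reciprocal weights appear in Bose and Mukherjee (2003). The principle that a first-step estimator is harmless when the relevant derivative has mean zero is classical (Newey and McFadden, 1994, Section 6). Stationarity is obtained from vanishing coefficients, as in Vervaat (1979), Brandt (1986) and AGS. What is offered here is the reduction of the whole estimation theorem to a single pathwise expansion.

Section \ref{model} recalls the model and its stationary solution. Section \ref{wls} states the main theorem and the expansion behind it, and Section \ref{concl} concludes. Complete proofs are given in two appendices.

\section{The RMINAR model}\label{model}

Consider mutually independent iid sequences $\{\varepsilon_t,\ t\in\mathbb{Z}\}$ and $\{\Phi_{it},\ t\in\mathbb{Z}\}$ $(i=1,\dots,p)$ with values in $\mathbb{Z}$ and with finite, positive variances. The $\mathbb{N}_0$-valued model is a special case. The RMINAR$(p)$ equation is
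\begin{equation}
Y_t=\sum_{i=1}^p\Phi_{it}Y_{t-i}+\varepsilon_t,\quad t\in\mathbb{Z}, \label{eq:model}
\end{equation}
and it is studied under the condition
\begin{center}
\textbf{A0}: $\ \Pb(\Phi_{it}=0)>0$ for $i=1,\dots,p$.
\end{center}
Let $M_t$ be the $p\times p$ matrix with first row $(\Phi_{1t},\dots,\Phi_{pt})$, ones on the subdiagonal and zeros elsewhere. With $\mathbf{Y}_t=(Y_t,\dots,Y_{t-p+1})'$ and $\mathbf{\Xi}_t=(\varepsilon_t,0,\dots,0)'$, equation \eqref{eq:model} is equivalent to
\begin{equation}
\mathbf{Y}_t=M_t\mathbf{Y}_{t-1}+\mathbf{\Xi}_t,\quad t\in\mathbb{Z}. \label{eq:vec}
\end{equation}
Write $P_{t,j}:=M_tM_{t-1}\cdots M_{t-j+1}$, with $P_{t,0}$ the identity matrix. The next result contains Theorems 1 and 2 of AGS.

\begin{theo}\label{th:stat}
Under \textbf{A0}, the series $\sum_{j\ge0}P_{t,j}\mathbf{\Xi}_{t-j}$ has a.s.\ finitely many non-zero terms for every $t$, and so converges absolutely. Its first component is a causal, strictly stationary and ergodic solution of \eqref{eq:model}, and every solution coincides with it a.s.
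\end{theo}
\begin{proof}
See Appendix A.
\end{proof}

From now on $(Y_t)$ is this solution, and $\F_t$ is the $\sigma$-algebra generated by the inputs up to time $t$.

\section{Asymptotics of the four-stage WLS estimator}\label{wls}

\subsection{The estimator and the main theorem}

Let $\theta_0$ and $\Lambda_0$ be the vectors of means and of variances of $(\varepsilon_t,\Phi_{1t},\dots,\Phi_{pt})'$. Inequalities between vectors are componentwise, so $\Lambda_0>0$. Put
\[
\cY=(1,Y_{t-1},\dots,Y_{t-p})',\qquad \cZ=(1,Y_{t-1}^2,\dots,Y_{t-p}^2)',
\]
and let $e_t=Y_t-\cY'\theta_0$ and $u_t=e_t^2-\cZ'\Lambda_0$. The weighted regressions for the means and for the variances are
\begin{align}
\widehat\theta_n(\Lambda)&:=\left(\sum_{t=1}^n\frac{\cY\cY'}{\cZ'\Lambda}\right)^{-1}\sum_{t=1}^n\frac{\cY Y_t}{\cZ'\Lambda},\label{eq:mean}\\
\widehat\Lambda_n(\theta,\Lambda)&:=\left(\sum_{t=1}^n\frac{\cZ\cZ'}{(\cZ'\Lambda)^2}\right)^{-1}\sum_{t=1}^n\frac{\cZ(Y_t-\cY'\theta)^2}{(\cZ'\Lambda)^2}.\label{eq:var}
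\end{align}
Starting from any fixed $\Lambda_*>0$, the 4SWLSE of AGS applies them alternately:
\begin{equation}
\begin{aligned}
\text{i) }\ \widehat\theta_{1n}&=\widehat\theta_n(\Lambda_*), &\qquad
\text{ii) }\ \widehat\Lambda_{1n}&=\widehat\Lambda_n(\widehat\theta_{1n},\Lambda_*),\\
\text{iii) }\ \widehat\theta_{2n}&=\widehat\theta_n(\widehat\Lambda_{1n}), &\qquad
\text{iv) }\ \widehat\Lambda_{2n}&=\widehat\Lambda_n(\widehat\theta_{2n},\widehat\Lambda_{1n}).
\end{aligned}\label{eq:stages}
\end{equation}
An estimator is set to zero when its formula is undefined. The proof shows that a.s.\ this happens for only finitely many $n$. For $\Lambda>0$ define
\begin{align*}
A(\Lambda)&:=\E\left(\frac{\cY\cY'}{\cZ'\Lambda}\right), &
B(\Lambda_0,\Lambda)&:=\E\left(\frac{\cZ'\Lambda_0}{(\cZ'\Lambda)^2}\,\cY\cY'\right),\\
C(\Lambda)&:=\E\left(\frac{\cZ\cZ'}{(\cZ'\Lambda)^2}\right), &
D(\Lambda)&:=\E\left(\frac{u_t^2}{(\cZ'\Lambda)^4}\,\cZ\cZ'\right),
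\end{align*}
together with $\Sigma(\Lambda_0,\Lambda):=A(\Lambda)^{-1}B(\Lambda_0,\Lambda)A(\Lambda)^{-1}$ and $\Omega(\Lambda):=C(\Lambda)^{-1}D(\Lambda)C(\Lambda)^{-1}$.

\begin{theo}\label{th:main}
Under \textbf{A0}, for every $\Lambda_*>0$,
\begin{equation}
\widehat\theta_{1n}\to\theta_0,\quad \widehat\Lambda_{1n}\to\Lambda_0,\quad \widehat\theta_{2n}\to\theta_0,\quad \widehat\Lambda_{2n}\to\Lambda_0\quad\text{a.s.}\label{eq:cons}
\end{equation}
If moreover $\E(\varepsilon_t^4)<\infty$ and $\E(\Phi_{it}^4)<\infty$ $(i=1,\dots,p)$, then
\begin{equation}
\begin{aligned}
\sqrt n\,(\widehat\theta_{1n}-\theta_0)&\tod\mathcal N\big(0,\Sigma(\Lambda_0,\Lambda_*)\big), &\quad
\sqrt n\,(\widehat\Lambda_{1n}-\Lambda_0)&\tod\mathcal N\big(0,\Omega(\Lambda_*)\big),\\
\sqrt n\,(\widehat\theta_{2n}-\theta_0)&\tod\mathcal N\big(0,\Sigma(\Lambda_0,\Lambda_0)\big), &\quad
\sqrt n\,(\widehat\Lambda_{2n}-\Lambda_0)&\tod\mathcal N\big(0,\Omega(\Lambda_0)\big).
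\end{aligned}\label{eq:clt}
\end{equation}
\end{theo}
\begin{proof}
See Appendix B.
\end{proof}

Theorem \ref{th:main} contains Theorem 4 of AGS and its $\mathbb{Z}$-valued version, their Theorem 5. Their statement asks for $\E(\Phi_{it}^4)<1$, whereas finiteness is enough. No moment of $Y_t$ is assumed.

\subsection{A pathwise expansion}

All eight assertions come from the next proposition. Here $\|\cdot\|$ is the Euclidean norm, and $o(a_n)$ denotes a term whose norm is a.s.\ at most $\delta_na_n$ for all large $n$, where $\delta_n\to0$ a.s. Let
\[
S_n(\Lambda):=\frac1n\sum_{t=1}^n\frac{\cY e_t}{\cZ'\Lambda},\qquad
T_n(\Lambda):=\frac1n\sum_{t=1}^n\frac{\cZ u_t}{(\cZ'\Lambda)^2}.
\]

\begin{proposition}\label{prop}
Assume \textbf{A0} and fix $\Lambda>0$. For any random vectors with $\Lambda_n\to\Lambda$ and $\theta_n\to\theta_0$ a.s.,
\begin{align}
\widehat\theta_n(\Lambda_n)-\theta_0&=\big(A(\Lambda)^{-1}+o(1)\big)S_n(\Lambda)+o(\|\Lambda_n-\Lambda\|),\label{eq:exp1}\\
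\widehat\Lambda_n(\theta_n,\Lambda_n)-\Lambda_0&=\big(C(\Lambda)^{-1}+o(1)\big)T_n(\Lambda)+o(\|\Lambda_n-\Lambda\|+\|\theta_n-\theta_0\|).\label{eq:exp2}
\end{align}
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

The inputs $\theta_n$ and $\Lambda_n$ may depend on the sample in any way, and no rate is assumed for them. If they converge, so does the output. If they converge at rate $\sqrt n$, they leave no trace in its limit law.

\begin{rem}
In their applications AGS repeat stages iii) and iv) with updated weights. The proof of Theorem \ref{th:main} covers any fixed number of repetitions, and the limits remain those of $\widehat\theta_{2n}$ and $\widehat\Lambda_{2n}$.
\end{rem}

\section{Conclusion}\label{concl}

This paper reduced the limit theory of the 4SWLSE to two facts. The rescaled regressors are bounded, which makes the moments of the process irrelevant. A change of weights is an explicit multiple of the change of parameter, and its coefficient averages to zero against a centered error. Together these facts give one expansion that applies at every stage. The variance estimator for the model with multiplicative errors (Theorem 6 of AGS) solves a different, non-linear problem and is not treated here.

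\begin{appendices}

\section{Proof of Theorem \ref{th:stat}}

Let $N$ be the value of $M_t$ when all $\Phi_{it}$ vanish. It is strictly lower triangular, so $N^p=0$. Cut the negative integers into disjoint blocks of $p$ consecutive times. The events that $M_s=N$ throughout a block are independent, and by \textbf{A0} they have the same positive probability. Hence a.s.\ infinitely many of them occur. In that case, for every $t$, the product $P_{t,j}$ contains the factor $N^p$ and vanishes for all large $j$.

The series is thus a finite sum, and it solves \eqref{eq:vec} because $P_{t,j}=M_tP_{t-1,j-1}$. It is a fixed measurable function of the iid inputs at times $t,t-1,\dots$, so it is causal, strictly stationary and ergodic (Billingsley, 1995, Theorem 36.4). Finally, iterating \eqref{eq:vec} shows that any solution satisfies
\[
\mathbf{Y}_t=\sum_{j=0}^{m-1}P_{t,j}\mathbf{\Xi}_{t-j}+P_{t,m}\mathbf{Y}_{t-m},
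\]
and the last term is zero for large $m$. \qed

\section{Proofs of Proposition \ref{prop} and Theorem \ref{th:main}}

Write $\av{U_t}:=n^{-1}\sum_{t=1}^nU_t$. Call $U_t$ a \emph{functional} if it is a fixed measurable function of the inputs at times $t,t-1,\dots$. Functionals are stationary and ergodic, so two standard results apply.
\begin{itemize}
\item[(E)] If $\E\|U_t\|<\infty$, then $\av{U_t}\to\E(U_t)$ a.s.\ (the ergodic theorem; Billingsley, 1995, Theorem 24.1).
\item[(M)] If $U_t$ is a vector with $\E\|U_t\|^2<\infty$ and $\E(U_t|\F_{t-1})=0$, then $\sqrt n\av{U_t}\tod\mathcal N(0,\E(U_tU_t'))$ (Billingsley, 1961, with the Cram\'er--Wold device).
\end{itemize}

The vector $\eta_t:=(\varepsilon_t,\Phi_{1t},\dots,\Phi_{pt})'-\theta_0$ is independent of $\F_{t-1}$, has mean zero and covariance $\mathrm{diag}(\Lambda_0)$, and satisfies $e_t=\cY'\eta_t$. Rescale by setting
\[
x_t:=\frac{\cY}{\|\cY\|},\quad z_t:=\frac{\cZ}{\|\cY\|^2},\quad
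\xi_t:=\frac{e_t}{\|\cY\|}=x_t'\eta_t,\quad v_t:=\frac{u_t}{\|\cY\|^2}=\xi_t^2-z_t'\Lambda_0 .
\]
Then $x_t$ is a unit vector, the entries of $z_t$ are non-negative with sum one, and both vectors are $\F_{t-1}$-measurable. Consequently
\begin{equation}
|\xi_t|\le\|\eta_t\|,\qquad |v_t|\le\|\eta_t\|^2+\|\Lambda_0\|,\qquad \E(\xi_t|\F_{t-1})=\E(v_t|\F_{t-1})=0. \label{eq:bounds}
\end{equation}
Fix $\Lambda>0$, with smallest entry $\lambda$, and let $w_t:=1/(z_t'\Lambda)\in(0,1/\lambda]$. The scale factors cancel in all quantities of Section \ref{wls}:
\begin{align*}
A(\Lambda)&=\E(w_tx_tx_t'), & S_n(\Lambda)&=\av{w_tx_t\xi_t}, & B(\Lambda_0,\Lambda)&=\E(w_t^2\xi_t^2x_tx_t'),\\
C(\Lambda)&=\E(w_t^2z_tz_t'), & T_n(\Lambda)&=\av{w_t^2z_tv_t}, & D(\Lambda)&=\E(w_t^4v_t^2z_tz_t').
\end{align*}

\begin{lemma}\label{lem:inv}
The matrices $A(\Lambda)$ and $C(\Lambda)$ are positive definite.
\end{lemma}
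\begin{proof}
Otherwise $c_0+\sum_{i=1}^pc_iY_{t-i}^k=0$ a.s.\ for some non-zero vector $c$, with $k=1$ or $k=2$. Solving for the most recent lag that appears, and shifting time, shows that $Y_t^k$ is a.s.\ equal to an $\F_{t-1}$-measurable variable.

The event $\{Y_{t-1}\ne0\}$ has positive probability, since otherwise stationarity and \eqref{eq:model} force $\varepsilon_t=0$ a.s. On this event and given $\F_{t-1}$, the variable $Y_t$ is a sum of independent discrete terms, of which $\varepsilon_t$ and $\Phi_{1t}Y_{t-1}$ are non-constant. Its conditional law therefore has at least three atoms, and that of $Y_t^k$ has at least two. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:w}
Let $\Lambda_n\to\Lambda$ a.s.\ and put $w_{nt}:=1/(z_t'\Lambda_n)$. For any integrable functional $U_t$ and $k\in\{1,2\}$:
\begin{itemize}
\item[i)] $\av{w_{nt}^kU_t}\to\E(w_t^kU_t)$ a.s.;
\item[ii)] if $U_t$ is a vector with $\E(U_t|\F_{t-1})=0$, then $\av{w_{nt}^kU_t}=\av{w_t^kU_t}+o(\|\Lambda_n-\Lambda\|)$.
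\end{itemize}
\end{lemma}
\begin{proof}
Once $\|\Lambda_n-\Lambda\|\le\lambda/2$, it holds for all $t$ that $0<w_{nt}\le2/\lambda$ and
\begin{equation}
w_{nt}-w_t=w_{nt}w_t\,z_t'(\Lambda-\Lambda_n). \label{eq:id}
\end{equation}

i) By \eqref{eq:id}, $\sup_t|w_{nt}^k-w_t^k|\to0$ a.s. The averages $\av{w_{nt}^kU_t}$ and $\av{w_t^kU_t}$ differ by at most this supremum times $\av{\|U_t\|}$, so (E) gives the claim.

ii) Again by \eqref{eq:id},
\begin{align*}
\av{(w_{nt}-w_t)U_t}&=\av{w_{nt}\,w_tU_tz_t'}(\Lambda-\Lambda_n),\\
\av{(w_{nt}^2-w_t^2)U_t}&=\av{w_{nt}^2\,w_tU_tz_t'+w_{nt}\,w_t^2U_tz_t'}(\Lambda-\Lambda_n).
\end{align*}
Part i), applied to $w_tU_tz_t'$ and $w_t^2U_tz_t'$, shows that the matrices on the right converge a.s.\ to $\E(w_t^2U_tz_t')$ and $2\E(w_t^3U_tz_t')$. Both limits are zero, because $w_t$ and $z_t$ are bounded and $\F_{t-1}$-measurable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
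Put $h_n:=\theta_n-\theta_0$, so that $(Y_t-\cY'\theta_n)/\|\cY\|=\xi_t-x_t'h_n$. The normal equations of \eqref{eq:mean} and \eqref{eq:var} read
\begin{align*}
\av{w_{nt}x_tx_t'}\big(\widehat\theta_n(\Lambda_n)-\theta_0\big)&=\av{w_{nt}x_t\xi_t},\\
\av{w_{nt}^2z_tz_t'}\big(\widehat\Lambda_n(\theta_n,\Lambda_n)-\Lambda_0\big)&=\av{w_{nt}^2z_tv_t}-2\av{w_{nt}^2\xi_tz_tx_t'}h_n+\av{w_{nt}^2z_t(x_t'h_n)^2}.
\end{align*}
By Lemma \ref{lem:w} i), the matrices on the left tend a.s.\ to $A(\Lambda)$ and $C(\Lambda)$. By Lemma \ref{lem:inv} they are eventually invertible, and their inverses converge. By \eqref{eq:bounds} and Lemma \ref{lem:w} ii), the first terms on the right equal $S_n(\Lambda)$ and $T_n(\Lambda)$, up to $o(\|\Lambda_n-\Lambda\|)$. The two remaining terms are $o(\|h_n\|)$. Indeed, $\av{w_{nt}^2\xi_tz_tx_t'}\to\E(w_t^2\xi_tz_tx_t')=0$ a.s.\ by Lemma \ref{lem:w} i), and the last term has norm at most $(2/\lambda)^2\|h_n\|^2$ for large $n$. This gives \eqref{eq:exp1} and \eqref{eq:exp2}.
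\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{eq:bounds} and (E), $S_n(\Lambda)\to0$ and $T_n(\Lambda)\to0$ a.s.\ for each $\Lambda>0$. Under the fourth moment conditions, \eqref{eq:bounds} and (M) also give
\begin{equation}
\sqrt n\,S_n(\Lambda)\tod\mathcal N\big(0,B(\Lambda_0,\Lambda)\big),\qquad \sqrt n\,T_n(\Lambda)\tod\mathcal N\big(0,D(\Lambda)\big). \label{eq:scores}
\end{equation}
Apply Proposition \ref{prop} to the stages \eqref{eq:stages} in order. Take $\Lambda_n=\Lambda=\Lambda_*$ in stages i) and ii), and take $\Lambda_n=\widehat\Lambda_{1n}$, $\Lambda=\Lambda_0$ in stages iii) and iv). Each input is either constant or an earlier estimator, so induction on the stage applies.

If the earlier estimators are strongly consistent, the right side of \eqref{eq:exp1} or \eqref{eq:exp2} tends to zero a.s. This proves \eqref{eq:cons}. If their errors are also $O_p(n^{-1/2})$, the last term of the expansion is $o_p(n^{-1/2})$. Then \eqref{eq:scores} and Slutsky's lemma give the normal limit stated for the current stage, whose error is in turn $O_p(n^{-1/2})$. This proves \eqref{eq:clt}.
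\end{proof}

\end{appendices}

\section*{References}

\refhg Aknouche, A. (2015). Quadratic random coefficient autoregression with linear-in-parameters volatility. \textit{Statistical Inference for Stochastic Processes} 18, 99--125.

\refhg Aknouche, A. and Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. \textit{Journal of Econometrics} 237, 105174.

\refhg Aknouche, A., Gouveia, S. and Scotto, M. G. (2023). Random multiplication versus random sum: auto-regressive-like models with integer-valued random inputs. arXiv:2312.11137.

\refhg Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \textit{Proceedings of the American Mathematical Society} 12, 788--792.

\refhg Billingsley, P. (1995). \textit{Probability and Measure}, 3rd edition. Wiley, New York.

\refhg Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. \textit{Journal of Time Series Analysis} 24, 127--136.

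\refhg Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \textit{Advances in Applied Probability} 18, 211--220.

\refhg Fryzlewicz, P., Sapatinas, T. and Subba Rao, S. (2008). Normalized least-squares estimation in time-varying ARCH models. \textit{Annals of Statistics} 36, 742--786.

\refhg Horv\'ath, L. and Liese, F. (2004). $L_p$-estimators in ARCH models. \textit{Journal of Statistical Planning and Inference} 119, 277--309.

\refhg Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \textit{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier, Amsterdam.

\refhg Nicholls, D. F. and Quinn, B. G. (1982). \textit{Random Coefficient Autoregressive Models: An Introduction}. Springer, New York.

\refhg Schick, A. (1996). $\sqrt n$-consistent estimation in a random coefficient autoregressive model. \textit{Australian Journal of Statistics} 38, 155--160.

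\refhg Vervaat, W. (1979). On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. \textit{Advances in Applied Probability} 11, 750--783.

\end{document}
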